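# The optimal cumulant order for identifying overcomplete sources of given coherence

Claude

*Autonomous unpublished manuscript*

**Independent sources, mixed through L unit vectors of coherence M, can be told apart by cumulants of sufficiently high order. We determine how high, up to absolute constants, for every L and M and with no restriction on the number of sensors. Put M = cos θ. For small θ and large L the answer is log L/(θ log(1/θ)) for real mixtures and log L/(θ² log(1/θ)) for complex ones. For real mixtures of between π/θ and o(θ⁻²) sources it is (1 + o(1))π/θ. The main step is a lower bound on the Spark of a dictionary of tensor powers, which combines row and column scaling with Macaulay's theorem on Hilbert functions. At every fixed M, it exceeds the coherence bound by a factor exponential in the order. We also determine the worst-case ℓ¹ threshold of these dictionaries, up to a constant in the exponent. Its exponent is smaller than that of the uniqueness threshold by a factor of order log(1/θ).**

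When sources outnumber sensors, a mixture $Y=\mathbf AX$ does not determine $X$. Its statistics may still determine those of $X$. If the sources are independent and $\mathbf A$ has unit columns $a_1,\dots,a_L$, the $m$th cumulant of $Y$ is
$$S=\sum_k\gamma(k)\,a_k^{\otimes m}=\mathbf D^{(m)}\gamma, \tag{1}$$
where $\gamma(k)$ is the $m$th cumulant of source $k$. Suppose that $\mathbf A$ has coherence at most $M$, meaning $|\langle a_i,a_k\rangle|\le M$ for $i\ne k$, where $0<M<1$. Donoho and Elad (1) observed that $\mathbf D^{(m)}$ then has coherence at most $M^m$. Their Theorem 11 concludes that, from some order $m^*(L,M)$ on, every $\gamma$ is recovered by
$$(P_1)\qquad\text{Minimize }\|\gamma\|_1\quad\text{subject to}\quad S=\mathbf D^{(m)}\gamma .$$

We ask for the true size of $m^*(L,M)$. No sparsity is assumed, so this is the least $m\ge1$ at which $\mathbf D^{(m)}$ has independent columns for every $\mathbf A$ with at most $L$ columns and coherence at most $M$. The number $N$ of sensors is arbitrary.

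Write $\theta=\arccos M$. Three kinds of bounds are available. Coherence gives about $\log L/\log(1/M)$, which is $2\log L/\theta^2$ for small $\theta$ (1); see ref. 2 for its use in tensor decomposition. Algebra gives $L-1$, whatever the angle (3). Localized kernels on the real sphere give $O(N/\theta)$ (4, 5), which depends on the number of sensors. Much more is known for random columns (6), but our concern is the worst case.

The answer is expressed through one parameter:
$$\tau=\log(1/M)\ \text{ for complex }\mathbf A,\qquad \tau=\operatorname{arccosh}(1/M)\ \text{ for real }\mathbf A.$$
As $\theta\to0$, these behave like $\theta^2/2$ and $\theta$, respectively. We write $\asymp$ for equality up to absolute constant factors, and prove three results.

- **Order.** For all $L\ge2$ and all $M$,
$$m^*(L,M)\asymp\min\Big\{L,\ 1+\frac{\log L}{\tau\log(2+1/\tau)}\Big\}. \tag{2}$$
- **A sharp constant.** For real mixtures, $m^*\le\pi/\theta+6\lceil\sqrt L\rceil$. Hence $o(\theta^{-2})$ sources in any dimension are asymptotically no harder than $\pi/\theta$ equally spaced sources in a plane.
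- **Uniqueness versus equivalence.** Allow any number of inactive sources, and let $m\tau\ge20$. Uniqueness can first fail at sparsity $\exp\Theta(m\tau\log(2+1/\tau))$, while $(P_1)$ can first fail at sparsity $\exp\Theta(m\tau)$.

For example, $\theta^{-10}$ real sources need only order $O(1/\theta)$, where coherence asks for $\theta^{-2}\log(1/\theta)$. All statements concern exact cumulants. We make no claim of stability under noise at the order in Eq. **2**.

## The Coherence Bounds

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Call a finite set of unit vectors over $\mathbb F$ *admissible* if its coherence is at most $M$. As in ref. 1, the Spark of a matrix is the least number of dependent columns, taken to be infinite if there is no dependency. Let $\sigma^*(m,M)$ be the least Spark of $\mathbf D^{(m)}$ over all admissible sets.

A *form* is a homogeneous polynomial. For a nonempty admissible set $Y$, put
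$$h_Y(j)=\dim\operatorname{span}\{a^{\otimes j}:a\in Y\}.$$
This is also the dimension of the space of restrictions to $Y$ of forms of degree $j$. In other words, it is the Hilbert function of $Y$ as a projective set. Multiplication by a linear form with no zero on $Y$ shows that $h_Y$ is nondecreasing, so independence at one order persists at higher orders. Any one of $L$ columns is isolated by a product of $L-1$ linear forms, so $m^*\le L-1$.

For each unit vector $a$ and each $r\ge1$, define a form of degree $r$ by
$$p_{a,r}(x)=(a^Hx)^r\quad(\mathbb F=\mathbb C),\qquad p_{a,r}(x)=\frac{\|x\|^r\,T_r\big(a^Tx/(M\|x\|)\big)}{T_r(1/M)}\quad(\mathbb F=\mathbb R).$$
Here $T_r$ is the Chebyshev polynomial, whose parity makes the second expression a form. Replacing a power by $T_r$ is a standard device; compare the diameter bounds of ref. 7. Put
$$\Lambda_r=M^{-r}=e^{r\tau}\quad(\mathbb F=\mathbb C),\qquad \Lambda_r=T_r(1/M)=\cosh r\tau\quad(\mathbb F=\mathbb R).$$
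Then $p_{a,r}(a)=1$, and $|p_{a,r}|\le1/\Lambda_r$ at the other members of any admissible set containing $a$.

**Lemma 1.** *We have $\sigma^*(m,M)\ge1+\Lambda_m$. Every $\gamma$ with $\|\gamma\|_0<(1+\Lambda_m)/2$ is the unique solution of $(P_1)$.*

*Proof:* Let $\mathbf D^{(m)}\delta=0$. Then $\sum_k\delta(k)p_{a_i,m}(a_k)=0$, so $(1+\Lambda_m)|\delta(i)|\le\|\delta\|_1$ for every $i$. Summing over the support of $\delta$ gives the first claim. Summing over the support of $\gamma$ shows that it carries less than half the mass of any nonzero null vector. Lemma 2 of ref. 1 then gives the second claim. ∎

## A Uniqueness Theorem for Cumulant Dictionaries

Lemma 1 uses each form only to isolate one atom. We shall use the same forms to force the Hilbert function to grow near degree $m/2$. Macaulay's theorem then forces faster growth at all lower degrees. The quantity that we follow is unaffected by rescaling.

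*Definition 1, Redundancy:* For an admissible set $X$, let
$$R(j)=\max_{\emptyset\ne Y\subset X}\frac{|Y|}{h_Y(j)} .$$

**Lower Bounds on Spark.** Donoho and Elad noted that scaling rows and columns preserves Spark while changing the Gram matrix. We exploit this freedom through a version of the scaling theorem of Barthe and Forster (8, 9).

**Lemma 2: Scaling.** *Let finitely many vectors $v_i$ span $\mathbb C^h$, and suppose that every subfamily has size at most $R$ times its rank. For each $\varepsilon>0$ there are an invertible matrix $W$ and scalars $c_i>0$ such that the vectors $u_i=c_iWv_i$ have unit length and $\sum_iu_iu_i^H\preceq(R+\varepsilon)I$.*

*Proof:* By Edmonds' theorem (10), a nonnegative vector whose sum on each subfamily is at most the rank of that subfamily is a convex combination of indicators of independent sets. Apply this to the constant vector $1/R$, and extend each independent set to a basis. We obtain a convex combination $\beta$ of indicators of bases with every $\beta_i\ge1/R$.

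Let $Q(t)=\sum_ie^{t_i}v_iv_i^H$. The Cauchy–Binet formula gives
$$\log\det Q(t)\ge\max_{B\text{ a basis}}\ \sum_{i\in B}t_i-\text{const}\ge\beta\cdot t-\text{const}.$$
Thus $\log\det Q(t)-\beta\cdot t$ is smooth and bounded below. Its gradient therefore takes arbitrarily small values, as one sees by adding $\eta\sqrt{1+\|t\|^2}$ and minimizing.

The $i$th partial derivative is $\|w_i\|^2-\beta_i$, where $w_i=e^{t_i/2}Q(t)^{-1/2}v_i$. So we can arrange that $\|w_i\|^2\ge1/(R+\varepsilon)$ for all $i$. Since $\sum_iw_iw_i^H=I$, the vectors $u_i=w_i/\|w_i\|$ have the required property. ∎

Next we combine scaling with the trace bound on rank, in the manner of refs. 11 and 12.

**Lemma 3: Contraction.** *For $j\ge0$ and $r\ge1$,*
$$R(j+r)-1\le\frac{R(j)-1}{\Lambda_r^2}.$$

*Proof:* Apply Lemma 2 to the vectors $v_i=a_i^{\otimes j}$, $a_i\in X$, within their span. For every $i$,
$$\sum_{k\ne i}|u_i^Hu_k|^2\le R(j)-1+\varepsilon .$$
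Given a nonempty $Y\subset X$, form the matrix
$$B_{ik}=(u_i^Hu_k)\,p_{a_i,r}(a_k),\qquad a_i,a_k\in Y .$$
After column $k$ is divided by $c_k$, each row lists the values on $Y$ of a form of degree $j+r$. Hence $\operatorname{rank}B\le h_Y(j+r)$. The diagonal entries of $B$ equal 1, so
$$|Y|^2=|\operatorname{tr}B|^2\le\operatorname{rank}(B)\,\|B\|_F^2\le h_Y(j+r)\,|Y|\Big(1+\frac{R(j)-1+\varepsilon}{\Lambda_r^2}\Big).$$
Let $\varepsilon\to0$ and maximize over $Y$. ∎

The next fact is familiar from the theory of Cayley–Bacharach sets (13).

**Lemma 4: Halving.** *If the $m$th powers of $X$ form a minimal dependent set, then $h_X(\lfloor m/2\rfloor)\le|X|/2$.*

*Proof:* The dependency $\delta$ has no zero entry, so $(f,g)\mapsto\sum_k\delta(k)f(a_k)g(a_k)$ is a nondegenerate pairing of functions on $X$. It annihilates forms of degree $j$ against forms of degree $m-j$. Thus $h_X(j)+h_X(m-j)\le|X|$, and $h_X$ is nondecreasing. ∎

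For real $x\ge0$ put
$$b(x,j)=\binom{x+j}{j}=\prod_{i=1}^j\Big(1+\frac xi\Big).$$
We need the real-variable form of Macaulay's theorem (14, 15). We include its short derivation by the usual compression argument.

**Lemma 5: Growth.** *Let $h$ be the Hilbert function of a quotient of a polynomial ring by a homogeneous ideal. If $h(j+1)\ge b(x,j+1)$, then $h(j)\ge b(x,j)$.*

*Proof:* We use induction on the number of variables $z_1,\dots,z_N$. Macaulay's theorem allows us to replace the ideal by a lexicographic one. Thus $h$ counts, by degree, a set $\mathcal O$ of monomials that is closed under taking divisors and under replacing any one variable factor by $z_1$.

Let $g(i)$ count the degree $i$ divisors of those degree $j+1$ members of $\mathcal O$ that do not involve $z_1$. Division by $z_1$ gives
$$h(j)\ge h(j+1)-g(j+1).$$
If $g(j+1)=0$, which includes the case $N=1$, we are done.

Otherwise write $g(j+1)=b(y,j+1)$ with $y\ge0$. Since $g$ is a Hilbert function in $N-1$ variables, induction gives $g(i)\ge b(y,i)$ for $i\le j$. For each divisor $\mu$ counted by $g(i)$, the monomial $\mu z_1^{j-i}$ lies in $\mathcal O$. Therefore
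$$h(j)\ge\sum_{i=0}^jb(y,i)=b(y+1,j).$$
This suffices if $y+1\ge x$. If $y<x-1$, then $h(j)\ge b(x,j+1)-b(x-1,j+1)=b(x,j)$. ∎

These lemmas combine to give our main estimate.

**Theorem 1: Spark Bound.** *Let $j\ge0$ and $r\ge1$ be integers with $j+r=\lfloor m/2\rfloor$. Then*
$$\sigma^*(m,M)\ge(1+\Lambda_r^2)\binom{x+j}{j},\qquad x=(j+1)\bigg[\Big(\frac{1+\Lambda_r^2}{2}\Big)^{1/r}-1\bigg]. \tag{3}$$

*Proof:* Let $X$ be an admissible set whose $m$th powers are minimally dependent, and put $n=j+r$. Lemma 4 gives $R(n)\ge2$. Lemma 3 gives $R(j)\ge1+\Lambda_r^2(R(n)-1)$. Consequently
$$R(j)\ge1+\Lambda_r^2,\qquad \frac{R(j)}{R(n)}\ge\frac{1+\Lambda_r^2}{2}.$$
Choose $Y\subset X$ attaining $R(j)$, and write $h_Y(n)=b(y,n)$ with $y\ge0$. Lemma 5 gives $h_Y(j)\ge b(y,j)$. Since $h_Y(n)\ge|Y|/R(n)$,
$$\frac{1+\Lambda_r^2}{2}\le\frac{h_Y(n)}{h_Y(j)}\le\prod_{i=j+1}^n\Big(1+\frac yi\Big)\le\Big(1+\frac y{j+1}\Big)^r .$$
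Hence $y\ge x$, and $|X|\ge|Y|=R(j)h_Y(j)\ge(1+\Lambda_r^2)\,b(x,j)$. ∎

Equality can occur. Three mutually unbiased bases of $\mathbb C^2$ have $M^2=1/2$, and their six fourth powers are dependent. Eq. **3** with $j=r=1$ gives 6.

For fixed $M$, take $r=\lfloor\sqrt m\rfloor$ and put $y=e^{2\tau}$. Then $x/j\to y-1$, and Stirling's formula gives
$$\liminf_{m\to\infty}\frac{\log\sigma^*(m,M)}{m}\ge\tau+\frac{y-1}{2}\log\frac{y}{y-1}.$$
Lemma 1 supplies only the term $\tau$. When $\tau$ is small, the new term dominates, and we need this uniformly in $m$.

**Corollary 1.** *If $\tau\le1$ and $m\tau\ge20$, then*
$$\log\sigma^*(m,M)\ge\frac{m\tau}{4}\log\Big(1+\frac1{2\tau}\Big).$$

*Proof:* Take $r=\lceil3/\tau\rceil\le m/5$, so that $j\ge m/4$. We have $(1+\Lambda_r^2)/2\ge e^{2r\tau}/8\ge e^{r\tau}$. Hence $x\ge x_0:=j\tau\ge1$, and
$$\log b(x,j)\ge\sum_{i=1}^j\frac{x_0}{i+x_0}\ge x_0\log\Big(1+\frac j{1+x_0}\Big)\ge j\tau\log\Big(1+\frac1{2\tau}\Big).\qquad∎$$

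**Upper Bounds on Spark.** Matching examples come from comparing packing numbers with the dimension $\binom{m+d}{d}$ of the symmetric $m$-tensors on $\mathbb F^{d+1}$.

A maximal admissible set in $\mathbb F^{d+1}$ contains, for every unit vector $u$, a member $a$ with $|\langle a,u\rangle|>M$. For fixed $a$ and uniformly random $u$, this event has probability $(1-M^2)^d$ over $\mathbb C$. Over $\mathbb R$ its probability is at most $(1-M^2)^{d/2}=(\tanh\tau)^d$, because $\mathrm{Beta}(1,d/2)$ stochastically dominates $\mathrm{Beta}(1/2,d/2)$. In both cases the set has size at least
$$(1-e^{-2\tau})^{-d}\ge\max\{(2\tau)^{-d},\ \exp(de^{-2\tau})\}. \tag{4}$$

**Lemma 6.** *(i) If $\tau\le1/12$ and $d\ge12m\tau$ is an integer, then $\sigma^*(m,M)\le\tau^{-d}$.*

*(ii) If $\tau\ge1/12$, then $\sigma^*(m,M)\le e^{40m\tau}$.*

*Proof:* In case (i),
$$\binom{m+d}{d}\le\big(e(1+m/d)\big)^d\le\Big(\frac e{6\tau}\Big)^d<(2\tau)^{-d}.$$
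By Eq. **4**, some $\lceil(2\tau)^{-d}\rceil\le\tau^{-d}$ admissible vectors have dependent $m$th powers.

In case (ii), put $K=\lceil4e^{4\tau}\rceil$ and $d=Km$. Then
$$\binom{m+d}{m}\le\big(e(1+K)\big)^m<e^{2m\sqrt K}\le\exp(de^{-2\tau}).$$
Hence $\sigma^*\le(e(1+K))^m+1\le(18e^{4\tau})^m\le e^{40m\tau}$. ∎

**Theorem 2: Optimal Order.** *Eq. **2** holds over either field, for all $L\ge2$ and $0<M<1$. Moreover, whenever $m\tau\ge20$,*
$$\log\sigma^*(m,M)\asymp m\tau\log(2+1/\tau).$$

*Proof:* The second statement follows from Lemma 6 together with Corollary 1 (for $\tau\le1$) or Lemma 1 (for $\tau\ge1$). For the first, note that $m\ge m^*(L,M)$ exactly when $\sigma^*(m,M)>L$.

We begin with the upper bound.

- If $\tau\ge1$, Lemma 1 gives $m^*\le\lceil\log(2L)/\tau\rceil$.
- If $\tau<1$ and $L\ge1/\tau$, Corollary 1 gives
$$m^*\le1+\max\Big\{\frac{20}{\tau},\ \frac{4\log L}{\tau\log(1+1/(2\tau))}\Big\}.$$
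This has the required size, since $L^2\ge2+1/\tau$.
- If $L<1/\tau$, the right side of Eq. **2** is at least $L/2$, because $t/\log(2+t)$ is increasing.

Together with $m^*\le L-1$, these prove the upper bound. We turn to the lower bound.

- If $\tau\ge1/12$, Lemma 6(ii) gives $m^*\ge\max\{1,\log L/(40\tau)\}$.
- If $\tau<1/12$ and $L\ge1/\tau$, use Lemma 6(i) with $d=\lfloor\log L/\log(1/\tau)\rfloor$ and $m=\lfloor d/(12\tau)\rfloor$. It gives $m^*\ge m+1\ge\log L/(24\tau\log(1/\tau))$.
- If $L<1/\tau$, Eq. **4** supplies $\lceil L/2\rceil$ admissible vectors in $\mathbb F^2$. Thus $m^*+1\ge L/2$, and so $m^*\ge L/4$. ∎

**Refinements.** In two ranges we can identify the leading constant. The first concerns small angles.

**Theorem 3: The Constant π.** *Over $\mathbb R$,*
$$\min\{L,\lfloor\pi/\theta\rfloor\}-1\le m^*(L,\cos\theta)\le\pi/\theta+6\lceil\sqrt L\rceil .$$

Equally spaced lines in a plane give the lower bound. For the upper bound we use the known tendency of small dependent sets to lie on curves of low degree (16, 17), and then measure the length of the curve.

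We quote three facts. In the first two, $X$ is a finite subset of complex projective space, $h=h_X$, and $\Delta h(i)=h(i)-h(i-1)$. Section 2 of ref. 18 gives an account of the underlying theorems.

(a) $\Delta h$ is positive until $h$ reaches $|X|$. If $\Delta h(i)\le i$, then $\Delta h(i+1)\le\Delta h(i)$. This is Macaulay's theorem applied to $\Delta h$.

(b) Suppose $\Delta h(t)=\Delta h(t+1)=s$, where $1\le s\le t$. Then the forms of degree at most $t$ vanishing on $X$ define a scheme with Hilbert polynomial $i\mapsto h(t)+s(i-t)$. This combines Gotzmann's persistence theorem (19) with Lemma 1.4 and Proposition 1.6 of ref. 16.

(c) A one-dimensional projective scheme of degree $s$ has Hilbert polynomial at least $s(i+1)-s(s-1)/2$, which is that of a plane curve (14, 19).

*Proof of Theorem 3:* Let $X$ be admissible, with $|X|\le L$ and minimally dependent $m$th powers. Put $w=\lceil\sqrt L\rceil$ and $n=\lfloor m/2\rfloor$. We must show that $m\le\pi/\theta+6w-1$, so we may assume $n\ge3w$.

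The values of $\Delta h$ sum to $|X|$, so $\Delta h(i)<w$ for some $i\in[w,2w]$. By (a), $\Delta h$ is nonincreasing on $[2w,n]$, with values in $\{1,\dots,w-1\}$. Hence $\Delta h(t)=\Delta h(t+1)=s$ for some $t$ and $s$ with $n-w\le t<n$ and $1\le s<w\le t$.

Let $\Gamma$ be the purely one-dimensional part of the scheme in (b). It has degree $s$. That scheme contains the disjoint union of $\Gamma$ and $X\setminus\Gamma$. Comparing Hilbert polynomials, which have the same slope, and using (c), we get
$$h(t)\ge s(t+1)-s(s-1)/2+|X\setminus\Gamma| .$$
Lemma 4 gives $|X|\ge2h(t)$, and therefore
$$|X\cap\Gamma|\ge s(2t+3-s). \tag{5}$$

Now consider an irreducible component of $\Gamma$, taken with its reduced structure, of degree $e$. We claim that it contains at most $\pi e/\theta+e^2$ points of $X$. If it differs from its complex conjugate, Bézout's inequality allows it at most $e^2$ real points.

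Otherwise it is a real curve. Its geometric genus $g$ and its number of singular points are each at most $(e-1)(e-2)/2$. By Harnack's theorem for the normalization, its nonsingular real points lie on at most $g+1$ closed paths. Measure distance in real projective space by the angle between lines. By Crofton's formula, the total length of the paths is $\pi$ times their mean number of intersections with a hyperplane, and so is at most $\pi e$. A closed path of length $\ell$ contains at most $1+\ell/\theta$ points of $X$. Since $(e-1)(e-2)+1\le e^2$, the claim follows.

Summing over components gives $|X\cap\Gamma|\le\pi s/\theta+s^2$. With Eq. **5**, this yields $2t\le\pi/\theta+2s-3$. Finally, $m\le2t+2w+1\le\pi/\theta+4w$. ∎

Thus $m^*\sim\pi/\theta$ for $\pi/\theta\le L=o(\theta^{-2})$. This range cannot be extended to $L=7\theta^{-2}$. Circles of latitude spaced $\theta$ apart on a hemisphere carry $(2\pi+o(1))\theta^{-2}$ admissible vectors in $\mathbb R^3$. By dimension counting, these require order at least $(2\sqrt\pi-o(1))/\theta$, and $2\sqrt\pi>\pi$.

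The second range is that of very small $M$. Here we use cosets of dual BCH codes (20), which will also serve in the next section.

**Lemma 7.** *Let $q$ be a power of 2 with $\sqrt q>2m+1$. There are $q$ disjoint sets $U_c$, each consisting of $q^m$ real unit vectors, whose union has coherence at most $2m/(\sqrt q-1)$. For $i\le2m$, the average of $u^{\otimes i}$ over $U_c$ is independent of $c$, and it is zero if $i$ is odd.*

*Proof:* Work in the field with $q$ elements. Let $U_c$ consist of the vectors
$$u_f(z)=\frac{(-1)^{\operatorname{Tr}f(z)}}{\sqrt{q-1}}\quad(z\ne0),\qquad f(z)=cz^{2m+1}+\sum_{k=1}^mc_kz^{2k-1}.$$
The difference $f$ of two distinct such polynomials has odd degree at most $2m+1$. The Weil–Carlitz–Uchiyama bound (20) gives $|\sum_z(-1)^{\operatorname{Tr}f(z)}|\le2m\sqrt q$. So the coherence is at most $(2m\sqrt q+1)/(q-1)\le2m/(\sqrt q-1)$.

Consider entry $(z_1,\dots,z_i)$ of the average, and let $Z$ be the set of elements that occur an odd number of times. If $Z$ is empty, the entry is $(q-1)^{-i/2}$. Otherwise it vanishes unless $\sum_{z\in Z}z^{2k-1}=0$ for all $k\le m$. Squaring would then make the first $2m$ power sums of $Z$ vanish. The Vandermonde determinant excludes this, since $1\le|Z|\le2m$. ∎

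Take the least $q$ with $\sqrt q\ge1+2m/\sqrt M$. The vectors $u\otimes u$, with $u$ ranging over two of the sets, are admissible and have dependent $m$th powers. Hence
$$M^{-m}<\sigma^*(m,M)\le2(18m^2/M)^m .$$
It follows that $m^*\sim\log L/\log(1/M)$ whenever this ratio tends to infinity and $\log\log L=o(\log(1/M))$. In this range the argument of ref. 1 is asymptotically exact.

## An Equivalence Theorem for Cumulant Dictionaries

Now let $L$ be unrestricted and let $\gamma$ be sparse. Write $k^*(m,M)$ for the least value of $\|\gamma\|_0$ at which $\gamma$ fails to be the unique solution of $(P_1)$ for some admissible set. In ref. 1, coherence guarantees uniqueness and equivalence at the same sparsity. For tensor powers, the logarithmic gain in Theorem 2 holds for uniqueness only.

**Theorem 4: Equivalence.** *There is an absolute constant $C$ such that, over either field,*
$$\frac{1+\Lambda_m}{2}\le k^*(m,M)\le e^{C(1+m\tau)} .$$

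The lower bound is Lemma 1. For the upper bound, we first show that any tensor power can be synthesized from new admissible atoms at cost $\Lambda_m$.

**Lemma 8: Adding Atoms.** *Let $X\subset\mathbb F^N$ be admissible. Let $S=\sum_\nu\beta_\nu x_\nu^{\otimes m}$ be a finite sum with arbitrary unit vectors $x_\nu\in\mathbb F^N$. Then $X$ extends, in a larger space, to an admissible set whose $m$th powers represent $S$ with $\ell^1$ norm $\Lambda_m\|\beta\|_1$.*

*Proof:* For each $x=x_\nu$, introduce a new block of orthogonal coordinates. In it place $m+1$ of the sets of Lemma 7, labeled $U_0,\dots,U_m$, with $q$ so large that their union has coherence at most $\eta=M/(1+M)$. Adjoin the unit vectors
$$c_lx+\omega_l\sqrt{1-c_l^2}\;u,\qquad u\in U_l,\quad0\le l\le m .$$
The parameters, and accompanying weights $w_l$, are as follows.

- Over $\mathbb C$, take $c_l=M$, $\omega_l=\exp(2\pi\sqrt{-1}\,l/(m+1))$, and $w_l=M^{-m}/(m+1)$.
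- Over $\mathbb R$, take $c_l=M\cos(\pi l/m)$ and $\omega_l=1$. Let $w_l$ be the Lagrange weights for which $P(1)=\sum_lw_lP(c_l)$ whenever $\deg P\le m$.

In the real case $w_l$ has sign $(-1)^l=T_m(c_l/M)$. So in both cases $\sum_l|w_l|=\Lambda_m$.

By Lemma 7, the average of $(cx+su)^{\otimes m}$ over $u\in U_l$ equals $\sum_ic^{m-i}s^iZ_i$. The tensors $Z_i$ do not depend on $l$, they vanish for odd $i$, and $Z_0=x^{\otimes m}$. Combine these averages, for the adjoined vectors, with the weights $w_l$. Over $\mathbb C$, the roots of unity remove every term with $i>0$. Over $\mathbb R$, the substitution $s^2=1-c^2$ gives a polynomial in $c$ of degree at most $m$, which the weights evaluate at $c=1$. In either case the result is $x^{\otimes m}$.

It remains to check admissibility. Two new vectors from the same block have inner product of modulus at most
$$\max_{|c|\le M}\big(c^2+\eta(1-c^2)\big)=M .$$
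Vectors from different blocks give at most $M^2$. A new vector and a member of $X$ give at most $M$. ∎

*Proof of Theorem 4:* A nonzero null vector is never recovered, so Lemma 6(ii) settles the case $\tau\ge1/12$. Assume $\tau<1/12$, and put $d=\lfloor10m\tau\rfloor+1$.

The packing argument preceding Eq. **4** gives at least $(4/3)^{50d}$ unit vectors of coherence at most $1/2$ in $\mathbb R^{100d+1}$. The polynomials of degree less than $d$ on this space have dimension $\binom{101d}{d-1}<275^d$. So we can choose $275^d$ of these vectors $v_k$, and a real $\gamma\ne0$, with
$$\sum_k\gamma(k)\,v_k^{\otimes i}=0\qquad(0\le i<d). \tag{6}$$

Define $\varphi\in(0,\pi/2)$ by $\sin^2\varphi=2(1-M)$, a number less than $1/6$. With $e_0$ a new orthogonal unit vector, put
$$a_k=\cos\varphi\;e_0+\sin\varphi\;v_k .$$
Their inner products lie in $[1-3(1-M),\,M]$, so these vectors are admissible. Let $f$ be a form of degree $m$ with $|f|\le1$ on the unit sphere of $\mathbb F^{100d+2}$. We claim that
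$$\Big|\sum_k\gamma(k)f(a_k)\Big|\le e^{9m\tau-d}\,\|\gamma\|_1 . \tag{7}$$

Over $\mathbb R$ we have $1-M\le\tau^2/2$, so $\varphi\le2\tau$. The function $\sum_k\gamma(k)f(\cos t\,e_0+\sin t\,v_k)$ is a trigonometric polynomial of degree at most $m$, bounded by $\|\gamma\|_1$. By Eq. **6** it vanishes to order $d$ at $t=0$. Bernstein's inequality and Taylor's formula bound its value at $\varphi$ by $\|\gamma\|_1(m\varphi)^d/d!$. This is at most $\|\gamma\|_1\exp(em\varphi-d)$, which gives Eq. **7**.

Over $\mathbb C$ we have $1-M\le\tau$, so $\tan^2\varphi\le2.4\tau$. The polynomial $g(z)=\sum_k\gamma(k)f(e_0+zv_k)$ vanishes to order $d$ at 0 and satisfies $|g(z)|\le\|\gamma\|_1(1+|z|^2)^{m/2}$. Schwarz's lemma on the disc of radius $e\tan\varphi$ gives
$$|g(\tan\varphi)|\le\|\gamma\|_1\exp(1.2e^2m\tau-d).$$
The sum in Eq. **7** is $\cos^m\!\varphi\;g(\tan\varphi)$, so the claim holds here too.

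The forms $f$ just considered make up the polar of the compact convex hull of the tensors $\omega x^{\otimes m}$ with $|\omega|=\|x\|=1$. By duality, Eq. **7** shows that $S=\sum_k\gamma(k)a_k^{\otimes m}$ equals a finite sum $\sum_\nu\beta_\nu x_\nu^{\otimes m}$ of powers of unit vectors, with
$$\|\beta\|_1\le e^{9m\tau-d}\|\gamma\|_1<\|\gamma\|_1/\Lambda_m .$$
Lemma 8 now produces an admissible set for which $\gamma$ does not solve $(P_1)$. Hence $k^*\le275^d$. ∎

## Stylized Applications

**Unknown Coupling Matrix.** Eq. **2** also governs the problem in which $\mathbf A$ must itself be found. Kruskal's theorem (21) says that a sum of $L$ rank-one three-way tensors is the unique decomposition with at most $L$ terms if the Kruskal ranks of its three factor matrices add to at least $2L+2$. Here the Kruskal rank is the largest $k$ for which every $k$ columns are independent.

Suppose all $\gamma(k)\ne0$ and $m\ge2m^*+1$. Group the indices in Eq. **1** into blocks of sizes $m^*$, $m^*$ and $m-2m^*$. The Kruskal ranks are $L$, $L$ and at least 2. So the cumulant determines the terms $\gamma(k)a_k^{\otimes m}$, even among decompositions that obey no coherence bound. Conversely, if $m<m^*$, splitting a dependency into two nearly equal parts gives a tensor with two different admissible decompositions.

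**Conjugated Cumulants.** For complex data one may conjugate half the arguments of a cumulant of order $2n$. The atoms become $(a_ka_k^H)^{\otimes n}$. The matrices $a_ka_k^H$ are unit vectors in the real space of Hermitian matrices, with coherence at most $M^2$, so the real case of Theorem 2 applies. For small $\theta$ and $L\ge\theta^{-2}$, conjugation therefore lowers the worst-case order by at least a constant multiple of $1/\theta$.

**Interpolation on Spheres.** Let $L\ge2$ points of a real unit sphere have pairwise geodesic distances at least $\theta$, where $\theta\le1$. The map $x\mapsto(1,x)/\sqrt2$ sends them to unit vectors of coherence at most $\cos^2(\theta/2)$, for which $\tau\asymp\theta$. Theorem 2 gives:

**Corollary 2.** *Arbitrary values at these points are interpolated by a polynomial of degree at most*
$$\frac{C}{\theta}\cdot\frac{\log L}{\log(2/\theta)},$$
*where $C$ is an absolute constant.*

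In $\mathbb R^N$, a volume comparison gives $\log L=O(N\log(2/\theta))$. So, up to its constant, the degree bound $2.5\pi N/\theta$ of refs. 4 and 5 is a special case. The ambient dimension is replaced by the counting exponent $\log L/\log(2/\theta)$, and the points need not lie near any low-dimensional surface.

---

1. Donoho, D. L. & Elad, M. (2003) *Proc. Natl. Acad. Sci. USA* **100,** 2197–2202.
2. Lim, L.-H. & Comon, P. (2010) *Multiarray Signal Processing: Tensor Decomposition Meets Compressed Sensing*, arXiv:1002.4935.
3. Sidiropoulos, N. D. & Bro, R. (2000) *J. Chemometrics* **14,** 229–239.
4. Kunis, S. (2009) *Adv. Comput. Math.* **30,** 303–314.
5. Kunis, S., Möller, H. M. & von der Ohe, U. (2016) *Prony's Method on the Sphere*, arXiv:1603.02020.
6. Luh, K. (2026) *Linear Independence of Random Boolean Tensor Powers at the Dimension Threshold*, arXiv:2609.23858.
7. Chung, F. R. K., Faber, V. & Manteuffel, T. A. (1994) *SIAM J. Discrete Math.* **7,** 443–457.
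8. Barthe, F. (1998) *Invent. Math.* **134,** 335–361.
9. Forster, J. (2002) *J. Comput. Syst. Sci.* **65,** 612–625.
10. Edmonds, J. (1970) in *Combinatorial Structures and Their Applications* (Gordon & Breach, New York), pp. 69–87.
11. Alon, N. (2009) *Combin. Probab. Comput.* **18,** 3–15.
12. Barak, B., Dvir, Z., Wigderson, A. & Yehudayoff, A. (2013) *Proc. Natl. Acad. Sci. USA* **110,** 19213–19219.
13. Geramita, A. V., Kreuzer, M. & Robbiano, L. (1993) *Trans. Am. Math. Soc.* **339,** 163–189.
14. Macaulay, F. S. (1927) *Proc. London Math. Soc.* **26,** 531–555.
15. Björner, A., Frankl, P. & Stanley, R. (1987) *Combinatorica* **7,** 23–34.
16. Bigatti, A., Geramita, A. V. & Migliore, J. C. (1994) *Trans. Am. Math. Soc.* **346,** 203–235.
17. Picoco, N. (2022) *Geometry of Points Satisfying Cayley–Bacharach Conditions and Applications*, arXiv:2201.01665.
18. Migliore, J. C. (2005) *The Geometry of Hilbert Functions*, arXiv:math/0502145.
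19. Gotzmann, G. (1978) *Math. Z.* **158,** 61–70.
20. MacWilliams, F. J. & Sloane, N. J. A. (1977) *The Theory of Error-Correcting Codes* (North-Holland, Amsterdam).
21. Kruskal, J. B. (1977) *Linear Algebra Appl.* **18,** 95–138.
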